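# On Which Networks Is Cutting-Plane Consensus Correct?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cutting-plane consensus is a distributed method for convex programs in which every processor stores and transmits only a basis of linear constraints. Bürger, Notarstefano and Allgöwer introduced it and stated that it converges on every jointly strongly connected network. We show that this statement already fails for two discs in the plane. We then ask on which communication graphs the method becomes correct once cuts below a fixed depth are ignored, as in any implementation with a feasibility tolerance. In dimension at least four, the answer is the complete graphs and no others. On a complete graph, every bounded run stops cutting after finitely many rounds, with no nondegeneracy assumption. If a single link is missing, there is a problem with a Slater point and exact gradient cuts on which every processor adds a deep cut in every round and no query point approaches the feasible set. The classification extends to a vanishing quadratic regularization, which removes the dependence on the graph exactly when its weights are not summable.

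## I. Introduction

Constraint exchange is an attractive way to solve optimization problems in networks. Each processor solves a small linear program, discards the inactive constraints, and passes the rest to its neighbors. For finitely many constraints this is the constraints consensus algorithm of Notarstefano and Bullo [2], which terminates because there are finitely many bases. The cutting-plane consensus (CPC) algorithm of [1] extends it to general convex sets by generating constraints with an oracle, as in Kelley's method [3].

With infinitely many possible cuts, a different argument is needed. The one in [1] views each linear program as a strongly concave program with a small quadratic term, following [4]. Part (iii) of the technical lemma in the appendix of [1] then takes one positive weight that is small enough for all of these infinitely many programs. Such a weight need not exist.

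The gap suggests that the danger comes from very shallow cuts, and that a feasibility tolerance would remove it. A tolerance is, however, checked only at the point where a cut is generated. In a network the cut is later combined with bases computed at other points. This leads to our question: *on which communication graphs does a tolerance make CPC correct?*

**Contributions.** We answer the question for all static graphs in dimension $d\ge4$. A tolerance suffices on complete graphs and on no other graph. The main construction works on every strongly connected incomplete digraph and uses the subgradient oracle of [1]. All processors even hold the same feasible set. We also show that the algorithm without tolerance fails on a two-sensor instance of the localization problem of [1], which disproves [1, Theorem IV.3]. Finally, we determine which vanishing regularizations repair the algorithm, and we recover convergence to the minimal 2-norm optimizer under Slater's condition.

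**Earlier work on dropping constraints.** For a single processor, convergence with dropped constraints is classically obtained from strict concavity or from a test of sufficient progress [5], [6]. The limited-memory method of [7] uses a strongly convex term. Okuno, Hayashi and Fukushima [8] combine an exchange method with a vanishing regularization and inner loops. Our Section VI adapts this strong concavity argument to a single loop in a network. The proof for complete graphs descends to a subspace, in the spirit of the chains of Carasso and Laurent [9].

Later distributed methods for semi-infinite programs, such as [10], [11], accumulate their cuts. We know of no earlier counterexample to CPC, and of no result in which the correctness of a basis-exchange method depends on which strongly connected graph is used. Our main example resembles simplex cycling [12], although no basis is ever revisited in a later phase.

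**Outline.** Sections II and III give the model, the algorithm and the classification. Sections IV and V treat complete and incomplete graphs, and Section VI treats regularization. Section VII discusses what remains open. The proofs are in the Appendix.

## II. Problem Formulation and Network Model

Processor $i\in\{1,\dots,n\}$ knows a closed convex set $\mathcal Z_i\subset\mathbb R^d$. The common problem is

$$\text{maximize } c^Tz\quad\text{subject to } z\in\mathcal Z:=\bigcap_i\mathcal Z_i. \tag{1}$$

We assume that (1) has an optimizer. We write $z^*$ for the optimizer of minimal 2-norm and $\gamma^*=c^Tz^*$.

The communication graph $\mathcal G$ is a static, strongly connected digraph of diameter $D$. The set $\mathcal N_i$ consists of $i$ and its in-neighbors. The graph is *complete* if $j\in\mathcal N_i$ for all $i,j$.

A *cut* is a half-space $h(z)=a_h^Tz-b_h\le0$ with $\|a_h\|=1$. At a point $z\notin\mathcal Z_i$, the oracle of processor $i$ returns a cut that contains $\mathcal Z_i$ and has *depth* $s_i(z):=h(z)>0$. For $z\in\mathcal Z_i$ we put $s_i(z)=0$. The following is the oracle assumption of [1], with normalized cuts.

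**Assumption 2.1.** If $z_k\to\bar z$ and $s_i(z_k)\to0$, then $\bar z\in\mathcal Z_i$.

It holds for the *projection oracle*, which returns the supporting half-space at the nearest point of $\mathcal Z_i$. If $\mathcal Z_i=\{f_i\le0\}$ with $f_i$ finite and convex, it also holds for the *subgradient oracle*. At $z_q$, this oracle returns $f_i(z_q)+g^T(z-z_q)\le0$ with $g\in\partial f_i(z_q)$.

## III. The Algorithm and the Classification

Fix a tolerance $\delta\ge0$ and a nonincreasing sequence $\epsilon_t\to0$ that is either positive or identically zero. Let

$$J_t(z)=c^Tz-\tfrac{\epsilon_t}{2}\|z\|^2 .$$

In round $t$, the *solution* of a finite set $H$ of cuts is the maximizer of $J_t$ subject to $H$. If there are several maximizers, the one of minimal 2-norm is taken. A *basis* of $H$ is a minimal subset with the same solution. A basis has at most $d$ cuts, and all of them are tight at the solution.

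> **CPC$(\delta,\epsilon)$.** Processor $i$ starts with cuts $B_i(0)$ that contain $\mathcal Z_i$ and bound $c^Tz$ from above. In round $t$:
>
> (S1) it collects $H_i(t)=\bigcup_{j\in\mathcal N_i}B_j(t)$;
>
> (S2) it computes the solution $z_i(t)$ and a basis $\tilde B_i(t)$ of $H_i(t)$;
>
> (S3) it queries its oracle at $z_i(t)$, and *accepts* the returned cut $h$ if its depth exceeds $\delta$;
>
> (S4) it lets $B_i(t+1)$ be a basis of $\tilde B_i(t)\cup\{h\}$ if $h$ was accepted, and $\tilde B_i(t)$ otherwise.

The algorithm of [1] is CPC$(0,0)$.

A run is *bounded* if its query points are bounded. It is *successful* if there are rounds $t_k\to\infty$ and a point $\bar z$ with $c^T\bar z\ge\gamma^*$ such that, for all $i$,

$$z_i(t_k)\to\bar z\qquad\text{and}\qquad\limsup_k s_i(z_i(t_k))\le\delta .$$

For $\delta=0$ this says that a common subsequence converges to an optimizer, which is much less than [1] asserts. The algorithm is *correct on* $\mathcal G$ if every bounded run is successful, for all problems in $\mathbb R^d$, all initializations and all oracles satisfying Assumption 2.1.

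**Theorem 3.1 (Classification).** Let $n\ge2$ and $d\ge4$. Then CPC$(\delta,\epsilon)$ is correct on $\mathcal G$ if and only if at least one of the following holds:

1. $\mathcal G$ is complete and $\delta>0$;
2. $\sum_t\epsilon_t=\infty$.

In particular, the unregularized algorithm with a positive tolerance is correct exactly on complete graphs. Without tolerance it is correct on no graph with two or more nodes.

Sufficiency is given by Theorems 4.1 and 6.1, and necessity by Proposition 4.2 and Theorem 5.1.

## IV. Complete Graphs

On a complete graph all processors use the same query point. Consequently, when a cut is generated, every older cut that will survive with it is tight at that point. Together with a tolerance, this triangular structure forces progress.

**Theorem 4.1 (Termination).** Let $\mathcal G$ be complete, $\delta>0$ and $d\ge1$. Every bounded run accepts only finitely many cuts and is successful. If $\epsilon\equiv0$, the common query point is eventually constant.

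The tolerance cannot be omitted.

**Proposition 4.2.** Let $\mathcal G$ be complete, $n\ge2$, $d\ge2$, $\delta=0$ and $\sum_t\epsilon_t<\infty$. Then some bounded run has no feasible accumulation point.

### Application Example: Position Estimation with Two Sensors

In the localization problem of [1], a range sensor confines an unknown position to a disc, and CPC computes a bounding box of the intersection. The semidefinite oracle proposed there linearizes $\|z-v_i\|-r_i$, so it is the projection oracle.

**Proposition 4.3 (Two discs).** Let two processors hold the unit discs centered at $(\pm\frac12,-1)$, use projection oracles, and communicate in every round. Let $c=(0,1)$. There is a common initial basis for which the query points of CPC$(0,0)$ tend to $(\frac12,0)$ in even rounds and to $(-\frac12,0)$ in odd rounds.

Both limits are infeasible, and the optimizer is $(0,\frac{\sqrt3}2-1)$. In every round one processor finds a deep cut, but the shallow cut of the other processor makes it inactive.

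## V. Incomplete Graphs

The next theorem is the main result. Shallow cuts play no role in it.

**Theorem 5.1 (One missing link).** Let $\mathcal G$ be strongly connected and not complete. Let $d\ge4$, $\delta\ge0$ and $\sum_t\epsilon_t<\infty$. There exist an objective $c$, a common initial basis, and convex Lipschitz functions $f_1,\dots,f_n$ with the following properties.

1. All sets $\{f_i\le0\}$ equal one polytope $\mathcal Z$, and the $f_i$ have a common Slater point.
2. With subgradient oracles the run is unique and bounded, and $f_i$ is differentiable at every $z_i(t)$.
3. Every processor accepts a cut of depth greater than $\delta+1$ in every round.
4. Every query point has distance greater than $1$ from $\mathcal Z$.

The idea is that two steep cuts with opposite slopes form a roof with an almost level crest. The query points can travel along this crest at almost no cost. A missing link lets two processors reach different points of the crest, where each generates one half of a new and slightly lower roof. When the two halves meet, they displace the old roof.

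### The Construction

Let $d=4$ and $z=(x_0,x_1,x_2,y)$, with the indices of $x$ read modulo 3. Put

$$L=D+1,\qquad a_l=3+\frac{l}{4L},\qquad t_k=k(L+3)\ \ (k\ge0),\qquad t_{-1}=0 .$$

Phase $k$ consists of the $L+3$ rounds starting at $t_k$. In it we use the coordinates $(u,v,w)=(x_k,x_{k+1},x_{k+2})$. For a small $\eta>0$, let $c=(0,0,0,\eta^{-2})$ and

$$\sigma_k=\eta\,(\epsilon_{t_{k-1}}+2^{-k}),\qquad \varphi_k(x)=50\sum_{m\ge k}\sigma_m-\sigma_k(x_k+3x_{k+1}).$$

The sequence $\sigma_k$ is nonincreasing and has sum $O(\eta)$. Hence, on $\|x\|_\infty\le5$,

$$O(\eta)\ge\varphi_0>\varphi_1>\dots>0,\qquad\varphi_k\to0. \tag{2}$$

The cuts, written without normalization, are

$$\begin{aligned}
R_k^\pm&:\ y\le\varphi_k(x)\pm x_{k+2}, & W_l&:\ x_0+x_1+x_2\ge a_l\quad(1\le l\le L),\\
E_k&:\ x_k+2x_{k+1}+2x_{k+2}\ge4, & F_k&:\ x_k+4x_{k+1}+2x_{k+2}\ge5,\\
G_k&:\ x_k+2x_{k+1}\ge3 .
\end{aligned}$$

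The pair $R_k^\pm$ is the $k$-th roof. Fix a processor $j$ that is not an in-neighbor of some other processor.

Table I lists the bases that occur in phase $k$, which we call *states*. Each vertex is given up to $O(\eta)$, and its $y$-coordinate is positive and $O(\eta)$. The index $l$ ranges over $1\le l<L$, and the states $Q_L$ and $T_L$ are formed by the same rules as $Q_l$ and $T_l$.

**Table I.** The states of phase $k$.

| State | Cuts | Vertex $(u,v,w)$ | Oracle returns | State after (S4) |
|---|---|---|---|---|
| $P_k$, at processor $j$ | $R_k^\pm,E_k,F_k$ | $(3,\frac12,0)$ | $G_{k+1}$ | $P'$ |
| $P_k$, elsewhere | $R_k^\pm,E_k,F_k$ | $(3,\frac12,0)$ | $R_{k+1}^-$ | $Q_0$ |
| $P'$ | $R_k^\pm,E_k,G_{k+1}$ | $(-2,3,0)$ | $R_{k+1}^+$ | $S_0$ |
| $Q_0$ | $R_k^\pm,R_{k+1}^-,E_k$ | $(0,2,0)$ | $W_1$ | $Q_1$ |
| $Q_l$ | $R_k^\pm,R_{k+1}^-,W_l$ | $(0,a_l,0)$ | $W_{l+1}$ | $Q_{l+1}$ |
| $S_0$ | $R_k^\pm,R_{k+1}^+,G_{k+1}$ | $(0,3,0)$ | $W_1$ | $S_1$ |
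| $S_l$ | $R_k^\pm,G_{k+1},W_l$ | $(a_l-3,3,0)$ | $W_{l+1}$ | $S_{l+1}$ |
| $T_l$ | $R_{k+1}^\pm,R_k^+,W_l$ | $(0,a_l,0)$ | $W_{l+1}$ | $T_{l+1}$ |
| $T_L$ | $R_{k+1}^\pm,R_k^+,W_L$ | $(0,a_L,0)$ | $E_{k+1}$ | $U$ |
| $U$ | $R_{k+1}^\pm,R_k^+,E_{k+1}$ | $(0,4,0)$ | $F_{k+1}$ | $P_{k+1}$ |

The new roof appears when $Q_1$ meets $S_0$. The cuts $W_l$ keep all processors occupied while it spreads through the network. Appendix C verifies the table and constructs the functions $f_i$.

Without a tolerance, a missing link is harmful even if nothing is ever discarded.

**Proposition 5.2 (Unlimited memory).** Let $\mathcal G$ be incomplete and $d=2$. Modify CPC$(0,0)$ so that processors keep and forward all cuts. Then there is a bounded run in which two processors converge to different infeasible points.

## VI. Vanishing Regularization

Let $\hat s_i(t)$ be the depth of the cut accepted by processor $i$ in round $t$, or zero if there is none. Define the residual

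$$e(t)=\max_{i,j}\|z_i(t)-z_j(t)\|+\max_i\hat s_i(t).$$

**Theorem 6.1 (Non-summable weights).** Every bounded run satisfies $\sum_t\epsilon_{t+D}\,e(t)^2<\infty$. If $\sum_t\epsilon_t=\infty$, the run is successful.

Slower decay yields the conclusion that [1] aimed for.

**Theorem 6.2 (Minimal norm optimizer).** Let $\mathcal Z_i=\{f_i\le0\}$, where the $f_i$ are finite convex functions with a common Slater point, and use subgradient oracles. Let $\delta=0$ and $\epsilon_t=(t+1)^{-\alpha}$ with $0<\alpha<\frac12$. Then $z_i(t)\to z^*$ for all $i$ in every bounded run.

**Remark 6.3.** The proofs of both theorems remain valid if a known compact convex set containing $\mathcal Z$ is imposed in every subproblem. Every run is then bounded. They also remain valid on time-varying graphs in which information from each processor always reaches every other processor within $D$ rounds.

## VII. Discussion and Conclusions

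For a linear objective, exchanging bases of an infinite constraint system does not by itself lead to a solution. A tolerance is enough when all processors share their query points. One missing link destroys this guarantee, even if every cut is deep. A non-summable regularization restores it without enlarging the bases, at the price of a round counter.

The classification has three limits. It does not decide the case of a positive tolerance on incomplete graphs for $d\le3$. Our counterexamples are tuned, so they are consistent with the simulations in [1], and we do not know whether CPC with projection oracles converges for generic data. Finally, Section VI needs bounded delays, whereas [1] allows arbitrary jointly strongly connected networks.

## Appendix

### A. A Descent Lemma

For a bounded run, let $K$ bound $\|z^*\|$ and all $\|z_i(t)\|$. Put

$$V_i(t)=J_t(z_i(t))+\tfrac{\epsilon_t}{2}K^2 .$$

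All cuts contain $z^*$, so $V_i(t)\ge\gamma^*$.

**Lemma A.1.** Let $j\in\mathcal N_i$. Then

$$V_i(t+1)\le V_j(t)-\tfrac{\epsilon_t}{4}\max\{\|z_i(t+1)-z_j(t)\|^2,\ \hat s_j(t)^2\}. \tag{3}$$

If moreover $c^Tz_i(t+1)=c^Tz_j(t)$, then $\|z_i(t+1)\|^2\ge\|z_j(t)\|^2+\hat s_j(t)^2$.

*Proof.* Write $p=z_j(t)$ and $p''=z_i(t+1)$, and let $p'$ be the solution of $B_j(t+1)$ in round $t$. The point $p'$ satisfies $\tilde B_j(t)$, the point $p''$ satisfies $B_j(t+1)$, and $\|p'-p\|\ge\hat s_j(t)$. Optimality of $p$ and $p'$ gives

$$J_t(p'')\le J_t(p)-\tfrac{\epsilon_t}{2}\big(\|p'-p\|^2+\|p''-p'\|^2\big).$$

Since $\epsilon_t(K^2-\|p''\|^2)$ is nonincreasing in $t$, this implies (3). It also gives the last claim when $\epsilon_t>0$.

If $\epsilon_t=0$ and $c^Tp''=c^Tp$, then $c^Tp'=c^Tp$ too. The minimal norm properties of $p'$ and $p$ now give $\|p''\|^2\ge\|p'\|^2\ge\|p\|^2+\|p'-p\|^2$. ∎

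### B. Proofs of Section IV

**Proof of Theorem 4.1.** Write $z(t)$ for the common query point. By (3) and $\epsilon_t\to0$, the values $c^Tz(t)$ converge to a limit that is at least $\gamma^*$. The affine hulls of the tails $\{z(t):t\ge t'\}$ decrease with $t'$. They therefore equal a fixed affine subspace $\mathcal A$ for all $t'\ge t_0$. We first show that $c^Tz$ is constant on $\mathcal A$.

Fix $t'\ge t_0$, and take $t$ so large that $z(t'),\dots,z(t)$ span $\mathcal A$. For $h\in\tilde B_1(t)$, let $\tau(h)$ be the last round before $t$ in which some processor accepted $h$, or $-1$ if there is none. In every round $s$ with $\tau(h)<s\le t$, the cut belongs to some $\tilde B_j(s)$. Hence

$$h(z(s))=0\qquad\text{for }\tau(h)<s\le t. \tag{4}$$

In particular, cuts with $\tau(h)<t'$ vanish on $\mathcal A$.

Let $\tau_1<\dots<\tau_m$, with $m\le d$, be the remaining values of $\tau(h)$. The optimality conditions give multipliers $\lambda_h\ge0$ such that $g:=c-\epsilon_tz(t)$ satisfies

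$$g^T(z-z(t))=\sum_{h\in\tilde B_1(t)}\lambda_h\,h(z)\qquad\text{for all }z. \tag{5}$$

Let $\Lambda_r$ be the sum of the $\lambda_h$ with $\tau(h)\ge\tau_r$, and put $\Lambda_{m+1}=0$.

Evaluate (5) at $z(\tau_r)$. Cuts with $\tau(h)<\tau_r$ vanish there by (4). Cuts with $\tau(h)=\tau_r$ exceed $\delta$. The others are at least $-2K$, because they vanish at $z(t)$. Thus

$$\delta(\Lambda_r-\Lambda_{r+1})-2K\Lambda_{r+1}\le\Delta(t'):=\sup_{s,s'\ge t'}c^T(z(s)-z(s'))+2K^2\epsilon_{t'} .$$

Backward induction gives $\Lambda_1\le C\Delta(t')$, with $C$ depending only on $d,K,\delta$. For a unit vector $\xi$ parallel to $\mathcal A$, (5) yields $|g^T\xi|\le\Lambda_1$. Therefore

$$|c^T\xi|\le C\Delta(t')+K\epsilon_{t'} .$$

Letting $t'\to\infty$ gives $c^T\xi=0$.

So $c^Tz(t)$ is constant for $t\ge t_0$. By Lemma A.1, $\|z(t)\|^2$ never decreases after $t_0$, and it grows by more than $\delta^2$ whenever a cut is accepted. Only finitely many cuts are therefore accepted. Any accumulation point then shows that the run is successful.

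Once no more cuts are accepted, $H_i(t+1)$ is a subset of $H_i(t)$ that contains a basis. If $\epsilon\equiv0$, the solution stays fixed. ∎

**Proof of Proposition 4.2.** Take $d=2$, since further coordinates can be added without entering $c$ or the cuts of the run. Put $\epsilon_{-2}=\epsilon_{-1}=\epsilon_0$. For $t\ge-1$ define

$$y_t=\sum_{s\ge t}(\epsilon_{s-1}+2^{-s}),\qquad p_t=((-1)^t,y_t).$$

Let $h_t$ be the half-plane below the line through $p_t$ and $p_{t+1}$. Consecutive lines have slopes of opposite signs, and the slope of $h_t$ exceeds $\epsilon_{t-1}/2$ in absolute value. Take $c=(0,3+\epsilon_0y_{-1})$. In round $t$, the pairs $\{h_{t-1},h_t\}$ and $\{h_t,h_{t+1}\}$ then have the solutions $p_t$ and $p_{t+1}$, with positive multipliers.

Let $\mathcal Z_1=[-1,1]\times[-2,0]$, and let its oracle return $h_{t+1}$ at $p_t$. For $i\ge2$ let $\mathcal Z_i=\{0\}\times[-2,-1]$, and let its oracle return $(-1)^tx\le0$ at $p_t$. At all other points use projections. Assumption 2.1 holds, because $(\pm1,0)\in\mathcal Z_1$ and the vertical cuts have depth 1.

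Start all processors from $\{h_{-1},h_0\}$. Suppose round $t$ has query point $p_t$ and basis $\{h_{t-1},h_t\}$. The point $p_{t+1}$ strictly satisfies both $h_{t-1}$ and the vertical cut. So round $t+1$ has query point $p_{t+1}$ and unique basis $\{h_t,h_{t+1}\}$. The accumulation points $(\pm1,0)$ are not in $\mathcal Z_2$. ∎

**Proof of Proposition 4.3.** We first find positive angles $\theta_k$, with $\theta_0=\frac1{10}$ and $\theta_{k+1}\le\theta_k^2$, such that

$$\sin\theta_{k+1}=\frac{\cos(\theta_{k+1}+\theta_{k+2})}{\cos(\theta_k-\theta_{k+2})}-1 . \tag{6}$$

For $r\in[\frac14,1]^{\mathbb N}$, define angles by $\theta_{k+1}=r_k\theta_k^2$. Then

$$\theta_{k+1}+\theta_{k+2}\le0.101\,\theta_k,\qquad 0.999\,\theta_k\le\theta_k-\theta_{k+2}\le\theta_k .$$

The bounds $1-\frac{s^2}2\le\cos s\le1-\frac{s^2}2+\frac{s^4}{24}$ place the right side of (6) in $[0.49\,\theta_k^2,\,0.51\,\theta_k^2]$. Let $r_k'$ be its arcsine divided by $\theta_k^2$. The map $r\mapsto r'$ sends $[\frac14,1]^{\mathbb N}$ into itself and is continuous in the product topology. The Schauder–Tychonoff theorem gives a fixed point, and this solves (6).

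Let $h_k$ be the tangent half-plane of the disc centered at $((-1)^k/2,-1)$ with outer normal $((-1)^k\sin\theta_k,\cos\theta_k)$. It contains both discs. The pair $\{h_k,h_{k+1}\}$ has slopes of opposite signs, so its solution is its vertex $p_k$.

By symmetry take $k$ even, and move the origin to the center of the right disc. Put $\rho_k=1/\cos(\theta_k-\theta_{k+2})>1$. The point $\rho_k(\sin\theta_{k+2},\cos\theta_{k+2})$ lies on the boundary of $h_k$. By (6) it also lies on the boundary of $h_{k+1}$, so it is $p_k$. Hence the right processor returns $h_{k+2}$ at $p_k$.

The mirrored formula gives

$$p_{k+1}=(-1,0)+\rho_{k+1}(-\sin\theta_{k+3},\cos\theta_{k+3}),\qquad\rho_{k+1}\cos\theta_k<1 .$$

So $p_{k+1}$ strictly satisfies $h_k$. At $p_k$ the left processor returns a tangent with normal $(\sin\psi,\cos\psi)$, where $\theta_k<\psi<\pi/2$. Since $\rho_{k+1}\cos(\psi+\theta_{k+3})<1$, the point $p_{k+1}$ strictly satisfies this cut as well.

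Starting from $\{h_0,h_1\}$, induction shows that round $k$ has query point $p_k$ and unique basis $\{h_k,h_{k+1}\}$. Since $\theta_k\to0$, the points $p_k$ approach the tops of the two discs alternately. ∎

### C. Proofs of Section V

**Proof of Theorem 5.1.** Every $O(\cdot)$ below is uniform in $k$, and $\eta$ is chosen last.

*Step 1: each state is a nondegenerate basis.* Consider a state with roof $R_k^\pm$. For $T_l$ and $U$, apply the same argument in the coordinates of phase $k+1$.

Set $\eta=0$ in the cuts and restrict to the crest $w=y=0$. The two remaining cuts become $\nu_m^T(u,v)\ge\text{const}$, $m=1,2$. The vectors $\nu_1,\nu_2$ are independent, and $(1,3)=\bar\mu_1\nu_1+\bar\mu_2\nu_2$ with positive coefficients:

$$\begin{array}{ll}
P_k:\ \tfrac12(1,2)+\tfrac12(1,4), & P',U:\ (1,2)+(0,1),\\
Q_0:\ \tfrac12(-1,0)+\tfrac32(1,2),\qquad & Q_l:\ 2(-1,0)+3(1,1),\\
S_0:\ (1,0)+3(0,1), & S_l,T_l:\ (1,1)+2(0,1).
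\end{array}$$

For small $\eta$ the four cuts are thus independent, and their vertex is as in Table I.

Roof $k$ is used only in rounds $t\ge t_{k-1}$, where $\eta^2\epsilon_t\le\eta\sigma_k$. At the vertex we therefore have $\eta^2\nabla J_t=(0,0,0,1)+O(\eta\sigma_k)$. In the coordinates $(u,v,w,y)$, the outer normals of $R_k^\pm$ are $(\sigma_k,3\sigma_k,\mp1,1)$.

Expand $\eta^2\nabla J_t$ in the four normals. Let $\lambda_\pm$ be the coefficients of the roof and $\mu_1,\mu_2$ those of the other cuts. Using the $y$-equation to eliminate $\lambda_++\lambda_-$ from the $(u,v)$-equations gives

$$\sum_m\mu_m(\nu_m+O(\eta))=\sigma_k\big((1,3)+O(\eta)\big).$$

Hence $\mu_m=\sigma_k(\bar\mu_m+O(\eta))>0$. The $w$- and $y$-equations then give $\lambda_\pm=\frac12+O(\eta)>0$. We obtain the following rule.

> (∗) If $H$ contains a state whose vertex strictly satisfies all other cuts of $H$, then that vertex is the solution of $H$ and that state is its only basis.

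*Step 2: the run.* Assume for now that the oracles answer as in Table I. The last column of the table follows from (∗), because the new vertex strictly satisfies the discarded cut:

- $F_k$ has left side about $10$ at $P'$ and about $8$ at $Q_0$.
- $E_k$ has left side at least about $6$ at $S_0$ and $Q_1$.
- $R_{k+1}^+$ is slack at $S_1$, where $u\approx a_1-3>0$.
- $W_l$ is slack wherever $W_{l+1}$ is tight, and $W_L$ is slack at $U$.
- $R_k^+$ is slack at $P_{k+1}$, where $w=\frac12$.

Three kinds of unions occur in (S1).

(a) The union $P'\cup Q_0$ has basis $P'$, since $R_{k+1}^-$ is slack at $u=-2$.

(b) For $l\ge2$, the union $Q_l\cup S_{l-1}$ has basis $Q_l$, since $G_{k+1}$ and $W_{l-1}$ are slack at $(0,a_l,0)$.

(c) A subset of $T_l\cup Q_l\cup S_{l-1}$ that contains $T_l$ has basis $T_l$. Indeed, $G_{k+1}$ and $W_{l-1}$ are slack as in (b). At the vertex of $T_l$ we have $y=\varphi_{k+1}$ and $w=\varphi_{k+1}-\varphi_k$. So $R_k^-$ has slack $2(\varphi_k-\varphi_{k+1})$, which is positive by (2). This case includes $Q_1\cup S_0$, which contains $T_1$.

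Suppose all processors hold $P_k$ at round $t_k$. After that round, $j$ holds $P'$ and the others hold $Q_0$.

In round $t_k+1$, by (a), the processors $i$ with $j\in\mathcal N_i$ query $P'$ and obtain $S_0$. The others query $Q_0$ and obtain $Q_1$. Both groups are nonempty by the choice of $j$. By strong connectivity, some processor receives both states in round $t_k+2$ and queries $T_1$.

By (b), (c) and induction, in round $t_k+l+1$, for $1\le l\le L$, every processor queries $T_l$, $Q_l$ or $S_{l-1}$. It queries $T_l$ whenever it receives $T_l$. The $T$-states therefore advance along every edge in each round. Since $L=D+1$, all processors query $T_L$ in round $t_k+L+1$. They all query $U$ in the next round, and they all hold $P_{k+1}$ at round $t_{k+1}$.

Starting from $P_0$, this determines the whole run.

*Step 3: weights for the roofs.* We now realize the prescribed answers as gradient cuts. As in Afriat's construction [13], we take a supremum of rescaled affine functions. Identify each inequality with its affine violation. For example, $R_k^\pm$ is identified with $y-\varphi_k\mp x_{k+2}$.

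The cut $R_{k+1}^-$ is required at the vertex of $P_k$, and $R_{k+1}^+$ at the vertex of $P'$. Their $x$-parts are exactly $(3,\frac12,0)$ and $(-2,3,0)$ in the coordinates of phase $k$.

Fix a sign and a residue class of $k\ge0$ modulo 3. The relevant vertices are then $(\bar x,y_k)$, with $\bar x$ fixed and $y_k=\varphi_k(\bar x)$. On the vertical line through $\bar x$, the violation of $R_{k+1}^\pm$ is $y-\beta_k$. Here $\beta_k=\varphi_{k+1}(\bar x)-q$, with $q=3$ for the minus sign and $q=2$ for the plus sign. By (2), both $y_k$ and $\beta_k$ strictly decrease.

Let $m_k=(y_k+y_{k+3})/2$. Give the first member of the class the weight $1$, and set

$$\omega_{k+3}=\omega_k\,\frac{m_k-\beta_k}{m_k-\beta_{k+3}} .$$

Each ratio lies in $[1-(\beta_k-\beta_{k+3}),1)$, so all weights lie in $[\frac12,1]$ for small $\eta$.

The line $\omega_k(y-\beta_k)$ lies above the next line of its class exactly when $y>m_k$. At $y=y_k$ it is therefore the highest line of the class, with a positive gap to all others.

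The weighted cuts of the same sign from the other two classes are also smaller. At $P_k$ they are at most $\frac12+O(\eta)$, against at least $\frac32$. At $P'$ they are at most $O(\eta)$, against at least $1$.

*Step 4: the functions.* Arrange the violations in $L+5$ groups, in the order

$$\{\omega_kR_{k+1}^+\}_{k\ge0},\ \ \{W_1\},\dots,\{W_L\},\ \ \{E_k\},\ \ \{F_k\},\ \ \{\omega_kR_{k+1}^-\}_{k\ge0},\ \ \{G_k\}.$$

Each sign uses its own weights. For processor $j$, exchange the last two groups. Multiply the $r$-th group by $(400L)^{-r}$. Let $f_i$ be the supremum of all these functions and of $\|z\|_\infty-5$. It is convex and Lipschitz.

At each vertex of Table I, we identify the first group that is violated when $\eta=0$.

- At $P'$ it is the $R^+$ group. All other vertices have $x\ge0$ and do not violate this group.
- At $Q_0$ and $S_0$ it is $W_1$. At $Q_l$, $S_l$ and $T_l$ with $l<L$, it is $W_{l+1}$.
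- At $T_L$ all $W_l$ hold, and $E_{k+1}$ is the only violated $E$-cut.
- At $U$ all $W$- and $E$-cuts hold, and $F_{k+1}$ is the only violated $F$-cut.
- At $P_k$ all $W$-, $E$- and $F$-cuts hold. Both remaining groups are violated, and $G_{k+1}$ is the only violated $G$-cut.

Together with Step 3, this shows that the prescribed cut is the strict maximum of the first violated group. Before the group factors are applied, its value is at least $1/(5L)$. Members of earlier groups are at most $O(\eta)$, and members of later groups are at most $40$.

For small $\eta$, the prescribed function thus exceeds all the others by a positive gap. These functions have a common Lipschitz constant, so $f_i$ equals the prescribed one near the query point. The subgradient oracle must return the prescribed cut, and its depth is at least $1/(25L)$.

*Step 5: the feasible set.* By (2), each set $\{f_i\le0\}$ is the polytope defined by $\|z\|_\infty\le5$, the cuts $W_l,E_k,F_k,G_k$, and

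$$y\le-|x_m|\qquad(m=0,1,2).$$

It satisfies the initial cuts $P_0$, and $(2,2,2,-3)$ is a Slater point of every $f_i$. Feasible points have $3y\le-a_L<-3$, while all query points have $y>0$.

Scale the variables and $c$ by the same large factor. This scales the run without changing $\epsilon_t$, and makes all depths exceed $\delta+1$. For $d>4$, add coordinates that enter only the term $\|z\|_\infty-5$. They vanish at every query point. ∎

**Proof of Proposition 5.2.** Choose $j\notin\mathcal N_i$ and $c=(0,1)$. Let

$$\mathcal Z_i=\{|x|\le1,\ y\le x-1\},\qquad\mathcal Z_j=\{|x|\le1,\ y\le-x-1\},$$

and let all other sets be $\mathbb R^2$. Let $h_k$ be the cut $y\le4^{-k}(2+(-1)^kx)$. On $|x|\le1$, the boundary of $h_{k+1}$ lies strictly below that of $h_k$.

Start all processors with $|x|\le1$ and $h_{-1}$. These cuts contain $\mathcal Z_i$ and $\mathcal Z_j$, and we intersect the other sets with $\{|x|\le1,\ y\le12\}\cap h_{-1}$, which contains every query point, so that the initialization is valid and those processors never cut. In round $t$, let processor $i$ return $h_{2t}$ and processor $j$ return $h_{2t+1}$. Use projections at all points not queried in this run.

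In round $t+1$, the cut $h_{2t+1}$ has not yet reached $i$. Hence

$$z_i(t+1)=(1,\,3\cdot4^{-2t}),\qquad z_j(t+1)=(-1,\,3\cdot4^{-2t-1}).$$

The next prescribed cuts separate these points. The limits are $(1,0)\in\mathcal Z_i$ and $(-1,0)\in\mathcal Z_j$, so Assumption 2.1 holds. Neither limit is feasible. ∎

### D. Proofs of Section VI

**Proof of Theorem 6.1.** We may assume $\epsilon_t>0$. Let $M(t)=\max_iV_i(t)$ and $\Delta_t=M(t)-M(t+2D)$.

Any two processors are joined by a walk of exactly $D$ steps, where a step may stay in place. By (3), $M$ is nonincreasing and $M(t+2D)\le\min_iV_i(t+D)$. Sum (3) along a walk from $i$ at round $t$ to processor $1$ at round $t+D$. With the Cauchy–Schwarz inequality this gives

$$\|z_i(t)-z_1(t+D)\|^2\le\frac{4D\Delta_t}{\epsilon_{t+D}},\qquad\hat s_i(t)^2\le\frac{4\Delta_t}{\epsilon_{t+D}} .$$

Therefore

$$\epsilon_{t+D}\,e(t)^2\le36D\,\Delta_t . \tag{7}$$

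The first claim follows from $\sum_t\Delta_t\le2D(M(0)-\gamma^*)$.

If $\sum_t\epsilon_t=\infty$, then $e(t)\to0$ along a subsequence. Along a further subsequence, all query points converge to one point $\bar z$. We have $c^T\bar z\ge\gamma^*$, because $V_i(t)\ge\gamma^*$ and $\epsilon_t\to0$. Finally, $s_i(z_i(t))\le\max\{\delta,\hat s_i(t)\}$, so the run is successful. ∎

**Proof of Theorem 6.2.** Let $\zeta_t$ maximize $J_t$ over $\mathcal Z$. Comparing $\zeta_t$ with $z^*$ gives $\|\zeta_t\|\le\|z^*\|$ and $c^T\zeta_t\to\gamma^*$. Hence $\zeta_t\to z^*$.

Put $V^*(t)=J_t(\zeta_t)+\epsilon_tK^2/2$ and $\Phi(t)=M(t)-V^*(t)$. Since $\zeta_t$ satisfies $H_i(t)$,

$$\tfrac{\epsilon_t}{2}\|z_i(t)-\zeta_t\|^2\le\Phi(t). \tag{8}$$

Subgradients are bounded on bounded sets, so $\max_jf_j(z_i(t))\le O(e(t))$. Moving $z_i(t)$ a distance $O(e(t))$ toward the Slater point makes it feasible. Hence $\Phi(t)\le O(e(t))$. Also,

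$$V^*(t)-V^*(t+2D)\le\tfrac{K^2}{2}(\epsilon_t-\epsilon_{t+2D}).$$

Combining these bounds with (7) gives constants $\kappa,C>0$ such that

$$\Phi(t+2D)\le\Phi(t)-\kappa\epsilon_t\Phi(t)^2+\frac{C\epsilon_t}{t+1} .$$

Choose $A$ so large that $\kappa A^2/4-C\ge AD$, that $\sqrt2(A/2+C)\le A$, and that $\Phi(t)\le A(t+1)^{-1/2}$ for $t<4D$. We show that this last bound passes from $t\ge2D$ to $t+2D$.

If $\Phi(t)\le\frac A2(t+1)^{-1/2}$, then

$$\Phi(t+2D)\le(A/2+C)(t+1)^{-1/2}\le A(t+2D+1)^{-1/2}.$$

Otherwise, using $\epsilon_t\ge(t+1)^{-1/2}$,

$$\Phi(t+2D)\le A(t+1)^{-1/2}-AD(t+1)^{-3/2}\le A(t+2D+1)^{-1/2}.$$

Thus $\Phi(t)=O(t^{-1/2})$. By (8), $\|z_i(t)-\zeta_t\|^2=O(t^{\alpha-1/2})\to0$. ∎

## References

[1] M. Bürger, G. Notarstefano and F. Allgöwer, "A polyhedral approximation framework for convex and robust distributed optimization," *IEEE Trans. Autom. Control*, vol. 59, 2014. Statements are cited from arXiv:1303.6092.

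[2] G. Notarstefano and F. Bullo, "Distributed abstract optimization via constraints consensus: Theory and applications," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[3] J. E. Kelley, "The cutting-plane method for solving convex programs," *J. SIAM*, vol. 8, 1960.

[4] O. L. Mangasarian and R. R. Meyer, "Nonlinear perturbation of linear programs," *SIAM J. Control Optim.*, vol. 17, 1979.

[5] D. M. Topkis, "Cutting-plane methods without nested constraint sets," *Oper. Res.*, vol. 18, 1970.

[6] B. C. Eaves and W. I. Zangwill, "Generalized cutting plane algorithms," *SIAM J. Control*, vol. 9, 1971.

[7] S. Zhou, S. Gupta and M. Udell, "Limited memory Kelley's method converges for composite convex and submodular objectives," arXiv:1807.07531, 2018.

[8] T. Okuno, S. Hayashi and M. Fukushima, "A regularized explicit exchange method for semi-infinite programs with an infinite number of conic constraints," *SIAM J. Optim.*, vol. 22, 2012.

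[9] C. Carasso and P.-J. Laurent, "Un algorithme de minimisation en chaîne en optimisation convexe," *SIAM J. Control Optim.*, vol. 16, 1978.

[10] A. Cherukuri, A. Zolanvari, G. Banjac and A. R. Hota, "Data-driven distributionally robust optimization over a network via distributed semi-infinite programming," arXiv:2208.10321, 2022.

[11] J. Fu and X. Wu, "A cutting-surface consensus approach for distributed robust optimization of multi-agent systems," arXiv:2309.03519, 2023.

[12] E. M. L. Beale, "Cycling in the dual simplex algorithm," *Naval Res. Logist. Quart.*, vol. 2, 1955.

[13] S. N. Afriat, "The construction of utility functions from expenditure data," *Int. Econ. Rev.*, vol. 8, 1967.
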